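# On the Hitting Time of the BART Sampler for Additive Models: A Short Proof via Knot Allocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian Additive Regression Trees (BART) is a sum-of-trees regression model, fitted by a Markov chain that edits one tree at a time. Tan, Ronen, Saarinen and Yu (2024) gave two lower bounds, polynomial in the sample size $n$, for the time a marginalized version of this chain needs to reach a near-optimal ensemble when the regression function is additive. We give a short, elementary proof. It rests on one observation: however the knots of the regression function are divided among the trees, greedy growth can realize that division. The proof improves the second bound by a factor of $n^{1/2}$ and, for two or more trees, removes the assumption of independent features. We also show that the first bound is false as originally stated. It has counterexamples in two degenerate families, and we prove it everywhere outside these families.

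## 1 Introduction

### 1.1 BART and its sampler

BART (Chipman et al., 2010) models a regression function as a sum of decision trees, extending the single-tree Bayesian CART model (Chipman et al., 1998). Its posterior is explored by Metropolis–Hastings steps, each of which makes a local change to one tree. Samplers of this kind have long been observed to stall near local modes (see for instance Pratola, 2016).

### 1.2 Prior theoretical work on BART MCMC

Ronen et al. (2022) and Kim and Ročková (2025) proved slow mixing results for a single tree. Tan et al. (2024) treated ensembles. They measured convergence by the hitting time of the unbiased ensembles of nearly minimal complexity, starting from trivial trees. Their main lower bound (Theorem 5.1 there) concerns additive regression functions with at least as many components as there are trees. We know of no other proof of it.

Their strategy is to find a suboptimal ensemble that the chain enters easily and leaves slowly. To enter it, they construct a path split by split and track the bias through orthogonal decision stumps, which requires independent features. To compare posterior probabilities, they use the Hanson–Wright inequality and matrix concentration.

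### 1.3 Main contributions

We keep this strategy and simplify its execution.

- *Reachability without constructing a path.* Assign each knot of the regression function to a tree, arbitrarily. While the ensemble is biased, its residual correlates with some split that respects the assignment. This one argument reaches every such ensemble and needs neither orthogonal bases nor independence.
- *Elementary barriers.* Counting leaves disposes of the prune, change and swap moves together, and a mixed finite difference disposes of the grow move. The only probability we need is the law of large numbers, Markov's inequality and a union bound.
- *A corrected and stronger statement.* We prove the second bound in its full range, with a larger exponent. We prove the first outside two degenerate families, and give a counterexample in each.

Several ingredients come from Tan et al. (2024): the barrier recipe, the fact that an unbiased ensemble must cover every knot, the covering step in Lemma 5.4 and, up to the placement of surplus features, the first two bad ensembles in Table 1. The residual argument is the standard one for orthogonal greedy algorithms (Barron et al., 2008). Klusowski and Tian (2024) applied it to CART on additive models with dependent features, and Yang et al. (2016) used forward selection paths to analyze Metropolis–Hastings for variable selection. We use none of their results without proof.

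## 2 Data generation model, BART model and sampler

### 2.1 Generative model

We observe $n$ i.i.d. copies of $(\mathbf x,y)$. The law $\nu$ of $\mathbf x$ has full support on $\mathcal X=\{1,\dots,B\}^d$, and $y=f^*(\mathbf x)+\epsilon$. The noise is centered, has finite variance and is independent of $\mathbf x$.

All parameters other than $n$ are fixed. The symbols $O_{\mathbb P}$ and $\Omega_{\mathbb P}$ refer to the randomness of the data, with $a_n=\Omega_{\mathbb P}(b_n)$ meaning $b_n=O_{\mathbb P}(a_n)$. The symbols $P$ and $E$ refer to the randomness of the sampler. Writing $\nu_n$ for the empirical law of the covariates, we work on the event $\nu/2\le\nu_n\le2\nu$, whose probability tends to one.

### 2.2 Bayesian model

A *rule* is a pair $w=(i,\xi)$ with $1\le i\le d$ and $1\le\xi<B$. Its *stump* is $\psi_w(\mathbf x)=\mathbf 1\{x_i>\xi\}$. A tree splits $\mathcal X$ recursively by rules, sending a point to the right when $\psi_w=1$. Every node is a box, and empty leaves are forbidden.

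An *ensemble* $\mathfrak E$ is an ordered $m$-tuple of trees. The finitely many ensembles carry a fixed positive prior. Given $\mathfrak E$, the model is

$$\mathbf y=\boldsymbol\Psi\boldsymbol\mu+\mathbf e,\qquad \boldsymbol\mu\sim\mathcal N(0,\sigma^2\lambda^{-1}\mathbf I),\qquad \mathbf e\sim\mathcal N(0,\sigma^2\mathbf I),$$

where the columns of $\boldsymbol\Psi$ are the leaf indicators evaluated on the sample and $\sigma^2,\lambda>0$ are arbitrary.

### 2.3 The analyzed sampler

We study the sampler of Tan et al. (2024). It starts at the ensemble $\mathfrak E_\emptyset$ of trivial trees. At each step it picks a tree uniformly and, with probabilities $\pi_g,\pi_p,\pi_c,\pi_s$, proposes a uniformly chosen move of one of four types:

- *grow* splits a leaf;
- *prune* merges two sibling leaves;
- *change* replaces the rule at an internal node;
- *swap* exchanges the rules of a node and an internal child, or of a node and both children if the children share a rule.

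The proposal passes through a Metropolis–Hastings filter whose target is the marginal posterior $p(\mathfrak E\mid\mathbf y)$. Thus, for $\mathfrak E'\ne\mathfrak E$,

$$P(\mathfrak E,\mathfrak E')=\min\left\{Q(\mathfrak E,\mathfrak E'),\ Q(\mathfrak E',\mathfrak E)\frac{p(\mathfrak E'\mid\mathbf y)}{p(\mathfrak E\mid\mathbf y)}\right\}.\tag{1}$$

Since every point of $\mathcal X$ is observed, the proposal kernel $Q$ does not depend on the data. We assume $\pi_g,\pi_p>0$. Otherwise the chain never leaves $\mathfrak E_\emptyset$ and the lower bounds are trivial.

## 3 Bias, complexity and the posterior

Let $\mathcal F(\mathfrak E)\subset L^2(\nu)$ be the span of the leaf indicators of $\mathfrak E$, and let $\operatorname{df}(\mathfrak E)$ be its dimension. The *bias* of $\mathfrak E$ is the distance from $f^*$ to $\mathcal F(\mathfrak E)$. Let $\dim_m(f^*)$ be the least df of an unbiased ensemble, and set

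$$\operatorname{OPT}_m(f^*,k)=\{\mathfrak E:\ f^*\in\mathcal F(\mathfrak E),\ \operatorname{df}(\mathfrak E)\le\dim_m(f^*)+k\}.$$

Call a grow or prune move a *descent* if it strictly reduces the bias, or leaves $\mathcal F$ unchanged, or joins two unbiased ensembles without increasing df. For an unbiased ensemble $\mathfrak E^*$ and $h\ge1$, define the *barrier set*

$$\mathcal B_h=\{\mathfrak E:\ \mathfrak E\text{ is biased, or }\operatorname{df}(\mathfrak E)\ge\operatorname{df}(\mathfrak E^*)+h\}.$$

We need only the following form of the BIC approximation (Schwarz, 1978).

**Proposition 3.1 (Posterior odds).** *Every descent has transition probability $\Omega_{\mathbb P}(1)$. Moreover, $p(\mathcal B_h\mid\mathbf y)/p(\mathfrak E^*\mid\mathbf y)=O_{\mathbb P}(n^{-h/2})$.*

## 4 Hitting time lower bounds for additive models

From now on,

$$f^*(\mathbf x)=f_1(x_1)+\dots+f_{m'}(x_{m'}),\qquad 2\le m'\le d,$$

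with every $f_i$ non-constant. A rule $(i,\xi)$ is a *knot* if $i\le m'$ and $f_i(\xi)\ne f_i(\xi+1)$. Let $K_i$ be the set of knots on feature $i$, and let $K=\bigcup_iK_i$. The function $f_i$ has $q_i=|K_i|+1$ constant pieces. We order the features so that

$$q_{\max}=q_1\ge q_2\ge\dots\ge q_{m'}=q_{\min}\ge2.$$

Let $\tau_k$ be the hitting time of $\operatorname{OPT}_m(f^*,k)$.

**Theorem 4.1 (Lower bounds for additive models).**

1. *Let $2\le m\le m'$, and if $m=m'$ assume $q_2\ge3$. For arbitrary move probabilities,*
$$E\{\tau_{(q_1-2)(q_2-2)}\}=\Omega_{\mathbb P}(n^{1/2}).$$
2. *Let $m<m'$, $q_{\min}<q_{\max}$ and $\pi_c=\pi_s=0$. If $m=1$, assume that $x_1,\dots,x_{m'}$ are independent. Then*
$$E\{\tau_{q_{\max}-q_{\min}-1}\}=\Omega_{\mathbb P}(n^{(q_{\min}-1)/2}).$$

Tan et al. (2024) assume independence throughout. Their first bound has tolerance $(q_{\max}-2)(q_{\min}-2)$, so its target set is contained in ours. Their second has rate $n^{q_{\min}/2-1}$. They state the first bound for all $m\le m'$, but neither restriction in Part 1 can be deleted.

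**Proposition 4.2 (Counterexamples).** *Let $\nu$ be uniform and $f^*(\mathbf x)=x_1+\dots+x_d$. If $m=1$, or if $m=d=B=2$, then $E\{\tau_0\}=O_{\mathbb P}(1)$.*

**Remark 4.3.** The original construction does not apply in the excluded families either. It needs two trees. When $q_2=2$, its first tree splits only on $x_1$ and can add the missing knot of $f_1$ without changing $\mathcal F$, so the claimed barrier is absent.

## 5 Hitting time lower bounds via knot allocations

Call an unbiased ensemble *accessible* if it is the first unbiased ensemble on some path of descents from $\mathfrak E_\emptyset$.

**Proposition 5.1 (Barrier recipe).** *Let $\mathfrak E^*$ be accessible, and let $\mathcal A\ni\mathfrak E^*$ be disjoint from $\operatorname{OPT}_m(f^*,k)$. If every move from $\mathcal A$ to its complement starts or ends in $\mathcal B_h$, then $E\{\tau_k\}=\Omega_{\mathbb P}(n^{h/2})$.*

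### 5.1 Allocations

For a set $S$ of rules, the *$S$-cells* are the boxes obtained by cutting $\mathcal X$ along every rule in $S$. Their number is

$$c(S)=\prod_{i=1}^d\bigl(1+\#\{\xi:(i,\xi)\in S\}\bigr).$$

An *allocation* $\mathbf S=(S_1,\dots,S_m)$ is a partition of $K$ into nonempty blocks. Let $\mathcal A(\mathbf S)$ be the set of ensembles in which, for each $j$, the leaves of tree $j$ are the $S_j$-cells.

**Lemma 5.2 (Every allocation is reached).** *For every allocation, $\mathcal A(\mathbf S)$ contains an accessible ensemble. All its members are unbiased and have $\operatorname{df}=1+\sum_j(c(S_j)-1)$.*

**Lemma 5.3 (Barrier for all moves).** *Suppose that no block is a proper subset of any $K_i$, and let $\mathfrak E^*\in\mathcal A(\mathbf S)$. Every move out of $\mathcal A(\mathbf S)$ ends in $\mathcal B_1$.*

**Lemma 5.4 (Barrier for grow and prune).** *Suppose that $m\ge2$ and that each block is a union of sets $K_i$. Let $\mathfrak E^*\in\mathcal A(\mathbf S)$, and let $\mathcal A$ consist of $\mathfrak E^*$ and all ensembles grown from it. Every grow or prune move out of $\mathcal A$ starts or ends in $\mathcal B_{q_{\min}-1}$.*

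### 5.2 Suboptimal allocations

It remains to find a wasteful allocation. Fix two features $a,b\le m'$. Take $S_3,\dots,S_m$ to be the sets $K_i$ of $m-2$ other features. Let $Z$ be the set of knots of the remaining $m'-m$ features, and put $R=c(Z)\ge2^{m'-m}$. Table 1 lists a bad and a good choice of $(S_1,S_2)$, with the difference in df given by Lemma 5.2.

| Row | Case | Bad $(S_1,S_2)$ | Good $(S_1,S_2)$ | Excess df |
|---|---|---|---|---|
| 1 | $q_2\ge3$; $(a,b)=(1,2)$ | $\{u,v\},\ (K_a\cup K_b\cup Z)\setminus\{u,v\}$ | $K_a,\ K_b\cup Z$ | $4+(q_1-1)(q_2-1)R-q_1-q_2R$ |
| 2 | $m<m'$, $q_{\min}<q_{\max}$; $(a,b)=(1,m')$ | $K_b,\ K_a\cup Z$ | $K_a,\ K_b\cup Z$ | $(q_{\max}-q_{\min})(R-1)$ |
| 3 | $m\le m'-2$, $q_{\max}=2$ | $K_a,\ K_b\cup Z$ | $K_a\cup K_b,\ Z$ | $R-2$ |

*Table 1: Bad and good allocations. In row 1, $u\in K_1$ and $v\in K_2$ are arbitrary.*

The excess in row 1 increases with $R$, and equals $(q_1-2)(q_2-2)+1$ at $R=1$. It is at least $q_{\max}-q_{\min}$ in row 2, and at least $2$ in row 3. These rows give Theorem 4.1 except in two boundary cases, which we treat directly in Appendices C.3 and D.3.

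## 6 Limitations and future work

Proposition 4.2 shows that the $n^{1/2}$ bound can fail when $m=1$, and when $m=m'$ and $q_2=2$. We have not determined which individual instances in these families are slow. Like the original theorem, ours concerns discrete covariates and the marginalized sampler, and tracks only the dependence on $n$. We do not revisit the supplementary lower bounds or the mixing time upper bounds of Tan et al. (2024).

## References

Barron, A. R., Cohen, A., Dahmen, W. and DeVore, R. A. (2008). Approximation and learning by greedy algorithms. *Annals of Statistics* 36.

Chipman, H. A., George, E. I. and McCulloch, R. E. (1998). Bayesian CART model search. *Journal of the American Statistical Association* 93.

Chipman, H. A., George, E. I. and McCulloch, R. E. (2010). BART: Bayesian additive regression trees. *Annals of Applied Statistics* 4.

Kim, J. and Ročková, V. (2025). On mixing rates for Bayesian CART. *Electronic Journal of Statistics*. arXiv:2306.00126.

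Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision trees. *Journal of the American Statistical Association* 119. arXiv:2104.13881.

Levin, D. A., Peres, Y. and Wilmer, E. L. (2009). *Markov Chains and Mixing Times*. American Mathematical Society.

Pratola, M. T. (2016). Efficient Metropolis–Hastings proposal mechanisms for Bayesian regression tree models. *Bayesian Analysis* 11.

Ronen, O., Saarinen, T., Tan, Y. S., Duncan, J. and Yu, B. (2022). A mixing time lower bound for a simplified version of BART. arXiv:2210.09352.

Schwarz, G. (1978). Estimating the dimension of a model. *Annals of Statistics* 6.

Tan, Y. S., Ronen, O., Saarinen, T. and Yu, B. (2024). On the computational efficiency of Bayesian additive regression trees: An asymptotic analysis. arXiv:2406.19958.

Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Annals of Statistics* 44.

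## Appendix A. Proofs of Propositions 3.1 and 5.1

*Proof of Proposition 3.1.* Given $\mathfrak E$, the model says that $\mathbf y\sim\mathcal N(0,\sigma^2(\mathbf I+\lambda^{-1}\boldsymbol\Psi\boldsymbol\Psi^\top))$. Hence

$$-2\log p(\mathbf y\mid\mathfrak E)=n\log(2\pi\sigma^2)+\log\det(\mathbf I+\lambda^{-1}\boldsymbol\Psi^\top\boldsymbol\Psi)+\sigma^{-2}\min_{\boldsymbol\mu}\bigl(\|\mathbf y-\boldsymbol\Psi\boldsymbol\mu\|^2+\lambda\|\boldsymbol\mu\|^2\bigr).$$

Let $\mathbf G$ be the Gram matrix of the leaf indicators in $L^2(\nu)$, which has rank $\operatorname{df}(\mathfrak E)$. Since $\mathbf G/2\preceq\boldsymbol\Psi^\top\boldsymbol\Psi/n\preceq2\mathbf G$, the log determinant is $\operatorname{df}(\mathfrak E)\log n+O(1)$.

Let $\bar y(\mathbf x)$ be the average response at $\mathbf x$, and let $\|\cdot\|_n$ be the norm of $L^2(\nu_n)$. Given the covariates, $n\|\bar y-f^*\|_n^2$ has mean $|\mathcal X|\operatorname{Var}(\epsilon)$, so it is $O_{\mathbb P}(1)$. Therefore

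$$\delta_n(\mathfrak E):=\min_{g\in\mathcal F(\mathfrak E)}\|\bar y-g\|_n^2$$

converges in probability to the squared bias, and is $O_{\mathbb P}(1/n)$ if $\mathfrak E$ is unbiased. It depends on $\mathfrak E$ only through $\mathcal F(\mathfrak E)$.

If $g$ has leaf coefficients $\boldsymbol\mu$, then $\|\mathbf y-\boldsymbol\Psi\boldsymbol\mu\|^2$ equals $n\|\bar y-g\|_n^2$ plus a term depending only on the data. The function attaining $\delta_n$ has norm at most $\|\bar y\|_n=O_{\mathbb P}(1)$, so its shortest coefficient vector is $O_{\mathbb P}(1)$. The ridge penalty therefore raises the minimum by only $O_{\mathbb P}(1)$. With $C_n$ not depending on $\mathfrak E$, we obtain

$$-2\log p(\mathfrak E\mid\mathbf y)=C_n+\operatorname{df}(\mathfrak E)\log n+n\delta_n(\mathfrak E)/\sigma^2+O_{\mathbb P}(1).$$

The posterior ratio along each kind of descent is thus $\Omega_{\mathbb P}(1)$, and (1) gives the first claim. Relative to $\mathfrak E^*$, a biased ensemble has exponentially small odds, and an unbiased member of $\mathcal B_h$ has odds $O_{\mathbb P}(n^{-h/2})$. Summing over the finite set $\mathcal B_h$ gives the second claim. ∎

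*Proof of Proposition 5.1.* We use the usual bottleneck argument (Levin et al., 2009, Chapter 7). Put $\rho=p(\mathcal B_h\mid\mathbf y)/p(\mathfrak E^*\mid\mathbf y)$. Stationarity gives $P^t(\mathfrak E^*,\mathcal B_h)\le\rho$ for all $t$, and $\mathfrak E^*\notin\mathcal B_h$. By a union bound, the chain started at $\mathfrak E^*$ avoids $\mathcal B_h$ up to time $1/(2\rho)$ with probability at least $1/2$. In that event it stays in $\mathcal A$.

By Proposition 3.1, the chain started at $\mathfrak E_\emptyset$ follows a fixed path of descents through biased ensembles to $\mathfrak E^*$ with probability $\kappa=\Omega_{\mathbb P}(1)$. Hence $E\{\tau_k\}\ge\kappa/(4\rho)=\Omega_{\mathbb P}(n^{h/2})$. ∎

## Appendix B. Pairs, differences and greedy growth

### B.1 Pairs and differences

For $w=(i,\xi)$, a *$w$-pair* consists of two points that have $i$-th coordinates $\xi$ and $\xi+1$ and agree elsewhere. A tree *separates* a pair if the points lie in different leaves. Define

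$$\Delta_wg(\mathbf x)=g(\mathbf x)\big|_{x_i=\xi+1}-g(\mathbf x)\big|_{x_i=\xi}.$$

We use three facts.

- **(F1)** A tree separates some $w$-pair if and only if it uses the rule $w$. If it does not, $\Delta_w$ annihilates its leaf indicators.
- **(F2)** If a tree separates all $w$-pairs for all $w\in S$, then each leaf lies in an $S$-cell. Indeed, a box meeting both sides of $w$ contains a $w$-pair.
- **(F3)** In an unbiased ensemble, every $w$-pair with $w\in K$ is separated by some tree, because $f^*$ takes different values at its two points.

### B.2 Greedy growth

**Lemma B.1 (Greedy growth).** *Fix an allocation. From any ensemble one can reach an unbiased ensemble by grow moves, each of which strictly reduces the bias and splits some tree $j$ by a rule in $S_j$.*

*Proof.* Suppose the residual $r$ of $f^*$ after projection onto $\mathcal F(\mathfrak E)$ is nonzero. Then $\langle r,f^*\rangle>0$ and $\langle r,1\rangle=0$. Since $f^*$ is a linear combination of $1$ and the stumps of its knots, $\langle r,\psi_w\rangle\ne0$ for some knot $w$, say $w\in S_j$. Writing $\psi_w=\sum_L\mathbf 1_L\psi_w$ over the leaves of tree $j$, we find a leaf with

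$$\langle r,\mathbf 1_L\psi_w\rangle\ne0.$$

In particular $\mathbf 1_L\psi_w$ is neither $0$ nor $\mathbf 1_L$, so $L$ can be split by $w$. The split adds this function to $\mathcal F(\mathfrak E)$ and strictly reduces the bias. Repeat until $r=0$, which must happen because there are finitely many ensembles. ∎

*Proof of Lemma 5.2.* Apply Lemma B.1 from $\mathfrak E_\emptyset$. The result is accessible, and its $j$-th tree uses only rules in $S_j$, so its leaves are unions of $S_j$-cells. No other tree uses these rules, so (F1)–(F3) show that each leaf is a single $S_j$-cell. The result therefore lies in $\mathcal A(\mathbf S)$.

All members of $\mathcal A(\mathbf S)$ have the same space $V=V_1+\dots+V_m$, where $V_j$ consists of the functions constant on $S_j$-cells. Suppose $\sum_jg_j=0$ with $g_j\in V_j$. For each rule $w$, at most one $\Delta_wg_j$ can be nonzero, so all of them vanish. Every $g_j$ is therefore constant, and $\dim V=\sum_jc(S_j)-(m-1)$. ∎

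## Appendix C. Proof of Theorem 4.1 Part 1

### C.1 The barrier

*Proof of Lemma 5.3.* Consider a move on tree $j$ that leaves $\mathcal A(\mathbf S)$ and ends at an unbiased ensemble. By (F1)–(F3), the new leaves refine the $S_j$-cells. The refinement is strict, so the number of leaves has increased. The move is therefore a grow move, splitting an $S_j$-cell $L$ by a rule $w=(i,\xi)\notin S_j$. It suffices to show that $g=\mathbf 1_L\psi_w$ is not in $V$.

The function $\Delta_wg$ is the indicator of the box obtained from $L$ by dropping its constraint on $x_i$. If $w\notin K$, then $\Delta_w$ annihilates $V$ and we are done.

If $w\in K$, then $S_j\ne K_i$, so by hypothesis $S_j$ contains a knot on another feature. Hence $L$ has a face along some $u\in S_j$ on that feature, and $\Delta_u\Delta_wg\ne0$. On the other hand, $\Delta_w$ annihilates $V_j$, $\Delta_u$ annihilates every other summand of $V$, and the two operators commute. So $\Delta_u\Delta_w$ annihilates $V$, and $g\notin V$. ∎

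### C.2 Conclusion

Put $k=(q_1-2)(q_2-2)$. If $q_2\ge3$, use row 1 of Table 1. Otherwise $k=0$ and $m<m'$. Then use row 2 if $q_1\ge3$, and row 3 if $q_1=2$ and $m'\ge m+2$.

In each case the bad allocation $\mathbf S$ satisfies the hypothesis of Lemma 5.3, and its excess df is greater than $k$. By Lemma 5.2, Proposition 5.1 applies with $\mathcal A=\mathcal A(\mathbf S)$ and $h=1$.

### C.3 The boundary case $q_{\max}=2$, $m'=m+1$

Here there are $m+1$ knots, all on different features. Every allocation has df equal to $m+3$, so we need a different bad ensemble.

*Set-up.* By Lemma B.1, a root split at some knot $u$ reduces the bias of $\mathfrak E_\emptyset$. Choose two other knots $v,w$. Write $(u;v,w)$ for the four-leaf tree with rule $u$ at the root, $v$ at the left child and $w$ at the right child. Let $\mathfrak E^*$ consist of $(u;v,w)$, $(u;w,v)$ and a one-split tree for each of the other $m-2$ knots.

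Products of distinct knot stumps are linearly independent, and $\mathcal F(\mathfrak E^*)$ has the basis

$$1,\qquad\psi_z\ (z\in K),\qquad\psi_u\psi_v,\qquad\psi_u\psi_w.\tag{2}$$

So $\mathfrak E^*$ is unbiased, has df equal to $m+4$, and lies outside $\operatorname{OPT}_m(f^*,0)$.

*Accessibility.* Split the first two trees by $u$. Both moves are descents, the second because it leaves $\mathcal F$ unchanged. The remaining splits of $\mathfrak E^*$ can be made in any order, and by (F3) the ensemble is biased until all are made. Since $f^*\in\mathcal F(\mathfrak E^*)$, a nonzero residual correlates with the function added by one of them. They can therefore be ordered so that each is a descent.

*Barrier.* A grow move by a rule $z\notin K$ adds a function that $\Delta_z$ does not annihilate. A grow move by a knot adds a polynomial in the stumps whose leading monomial is either cubic, or quadratic and involving a knot outside $\{u,v,w\}$. By (2), df increases in both cases.

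Every other move violates (F3). Pruning or changing a one-split tree removes a knot from the ensemble. By symmetry it remains to consider $(u;v,w)$. This tree must separate the $v$-pairs left of $u$ and the $w$-pairs right of $u$.

- Pruning or changing a child removes $v$ or $w$ from the tree.
- A swap gives $(v;u,w)$, which misses the $w$-pairs right of $u$ and left of $v$, or $(w;v,u)$, which misses the $v$-pairs left of $u$ and right of $w$.
- Changing the root gives $(z;v,w)$. All $v$-pairs left of $u$ must then lie left of $z$, and all $w$-pairs right of $u$ must lie right of $z$. The first condition puts $z$ on the feature of $u$ or $v$, and the second puts it on that of $u$ or $w$. So $z$ is on the feature of $u$, and the two conditions force $z=u$.

Proposition 5.1 applies with $\mathcal A=\{\mathfrak E^*\}$ and $h=1$. ∎

## Appendix D. Proof of Theorem 4.1 Part 2

### D.1 The barrier

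*Proof of Lemma 5.4.* Write $\mathfrak E^*=(\mathfrak T_1^*,\dots,\mathfrak T_m^*)$ and $V=\mathcal F(\mathfrak E^*)$. These trees split on disjoint sets of features. A move from $\mathfrak E\in\mathcal A$ to $\mathfrak E'\notin\mathcal A$ must turn an internal node $N$ of some $\mathfrak T_j^*$ into a leaf. Let $w\in S_j$ be its rule. We assume that $\mathfrak E'$ is unbiased and bound $\operatorname{df}(\mathfrak E)$ from below.

There is an index $j'\ne j$ such that every leaf of $\mathfrak T_{j'}^*$ contains a $w$-pair separated by tree $j'$ of $\mathfrak E$. Otherwise, choose for each $j'\ne j$ a leaf containing no such pair. These leaves and $N$ constrain disjoint sets of features, so their intersection contains a $w$-pair. No tree of $\mathfrak E'$ separates it, contradicting (F3).

Let $L_1,\dots,L_q$ be the leaves of $\mathfrak T_{j'}^*$, so that $q\ge q_{\min}$. For each $a\le q$, tree $j'$ of $\mathfrak E$ has a leaf inside $L_a$ whose indicator $g_a$ satisfies $\Delta_wg_a\ne0$. Since $L_a$ does not constrain the feature of $w$, the function $\Delta_wg_a$ is supported in $L_a$.

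Suppose $g=\sum_{a<q}\alpha_ag_a$ lies in $V$. Then $\Delta_wg$ depends only on the features of $S_j$, because $\Delta_w$ annihilates every summand of $V$ other than $V_j$. It also vanishes on $L_q$, which constrains none of those features. Hence $\Delta_wg=0$, and disjointness of the supports gives $\alpha_a=0$ for all $a$.

So $g_1,\dots,g_{q-1}$ are linearly independent modulo $V$. As $V\subset\mathcal F(\mathfrak E)$, we get $\operatorname{df}(\mathfrak E)\ge\operatorname{df}(\mathfrak E^*)+q_{\min}-1$. ∎

### D.2 Conclusion for $m\ge2$

Take the bad allocation $\mathbf S$ in row 2 of Table 1 and an accessible $\mathfrak E^*\in\mathcal A(\mathbf S)$. Growing never lowers df, so the set $\mathcal A$ of Lemma 5.4 is disjoint from $\operatorname{OPT}_m(f^*,q_{\max}-q_{\min}-1)$. Apply Proposition 5.1 with $h=q_{\min}-1$.

### D.3 The boundary case $m=1$

As in Ronen et al. (2022), we use an early wasteful split that is hard to undo.

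Since $q_{\min}<q_{\max}\le B$, some constant piece $J$ of $f_{m'}$ has at least two points. By independence, a tree that splits only on $x_{m'}$ has squared biases for $f^*$ and for $f_{m'}$ that differ by a fixed constant.

Run the procedure of Lemma B.1 for the function $f_{m'}$ from the trivial tree. Its final leaves are the constant pieces of $f_{m'}$. Stop just before the step that cuts $J$ off one end of an interval $I$. That step would reduce the bias, so the value of $f_{m'}$ on $J$ differs from its mean on $I$. Cutting off only the outermost point of $J$ therefore also reduces the bias. Make this split instead. Its rule $w$ is not a knot, and the tree now separates all $w$-pairs.

Continue with Lemma B.1 for $f^*$ to obtain an accessible tree $\mathfrak T^*$. By (F2) and (F3),

$$\operatorname{df}(\mathfrak T^*)\ge c(K\cup\{w\})=c(K)+c(K)/q_{\min}\ge\dim_1(f^*)+q_{\max}.$$

Let $\mathcal A$ consist of $\mathfrak T^*$ and the trees grown from it. This set is disjoint from the target. Every split of $\mathfrak T^*$ reduced the bias, so $f^*$ is non-constant on each of its internal nodes. A move out of $\mathcal A$ makes one of these nodes a leaf, and so ends at a biased tree. Proposition 5.1 applies with any $h\ge1$. ∎

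## Appendix E. Proof of Proposition 4.2

It suffices to find a path of descents from every ensemble to $\operatorname{OPT}_m(f^*,0)$. Indeed, let $M$ be the greatest length of these finitely many paths and $\kappa=\Omega_{\mathbb P}(1)$ their least probability. Then $E\{\tau_0\}\le M/\kappa$. By Lemma B.1, we need only consider paths that start at an unbiased ensemble.

If $m=1$, every rule is a knot, so every unbiased tree has singleton leaves and is optimal.

Now let $m=d=B=2$. The span of $1$ and $f^*$ contains no non-constant indicator, so every unbiased ensemble has df at least $3$. An unbiased ensemble that is not optimal therefore spans all four dimensions of $L^2(\nu)$. Grow its first tree to four leaves. Prune the second tree to its root, and split it on the feature not used at the root of the first. Finally, prune the two lower splits of the first tree. Each move is a descent, and the resulting ensemble is unbiased with df equal to $3$. ∎
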